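# Outsourcing Fees under Convex Price Uncertainty: The Exact Cost of Profit-Maximizing Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Multi-Commodity Flow Problem with Outsourcing Decisions, a leader posts fees for the first and third legs of each commodity. If it knows the reservation prices, it does equally well whether carriers take their most profitable offer or accept every offer that covers their price. We ask what happens when the price vectors of the two legs are only known to lie in two convex bodies. With profit-maximizing carriers, the smallest outlay that the leader can guarantee for a commodity is given by a *maximum*-cost transportation formula. For an informed leader, the same formula holds with *minimum* cost. For $h\ge2$ hubs and a backbone with discount factor $\lambda$, the worst ratio of the two outlays is exactly $1+(1/\lambda+1/(h-1))^{-1}$, or $h$ without a discount assumption. For carriers that accept every adequate offer, the supremum over all $h$ is $(1+2\lambda)/(1+\lambda)$, or $2$ without a discount assumption. For polyhedral uncertainty and given carriers, we also determine the best polynomial-time approximation factors for the guaranteed outlay, assuming P $\neq$ NP. With profit-maximizing carriers they are $1+\lambda$ in general and $(2+3\lambda)/(2+\lambda)$ for symmetric backbones. For the second type of carrier the factor is $(1+2\lambda)/(1+\lambda)$, where hardness also assumes the Unique Games Conjecture.

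## 1. Introduction

A firm that operates a hub network often buys the trips to and from its hubs from external carriers. Fernández, Ljubić and Zerega (2024) model this as the *Multi-Commodity Flow Problem with Outsourcing Decisions* (MCFOD). They consider two types of carriers. A *profit-maximizing* carrier selects the hub that gives it the largest margin. A *reservation-price-oriented* carrier agrees to every hub whose fee covers its price, and leaves the choice to the leader. They prove that the resulting problems, MCFOD and $r$MCFOD, are equivalent: the leader picks one route and pays exactly the reservation prices.

This argument needs perfect information, and they list robust versions of the problem as future work. A leader who is unsure of the prices has a reason to offer several hubs, since not all of them can be expensive at once. But the two carriers of a commodity choose separately, and the leader pays for connecting the hubs they choose. We therefore ask: *how much does uncertainty cost under each type of carrier, and which fees should the leader post?*

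**Our Contribution:** For a commodity and its two carriers, we compare the smallest outlay (fees plus routing cost) that can be guaranteed in advance with the worst-case outlay $W$ of a leader who sees the prices first. The uncertainty sets are compact, convex and full-dimensional. We give an exact single-level reformulation for profit-maximizing carriers and obtain the following table. Here $\lambda\in(0,\infty]$ is the discount factor of the backbone, $\lambda=\infty$ means that no discount is assumed, and
$$\rho_\lambda(t)=1+\Big(\frac1\lambda+\frac1t\Big)^{-1}.$$

| Carriers | Backbone | Worst ratio to $W$ | Approximation threshold |
|---|---|---|---|
| Reservation-price-oriented | symmetric or general | $\rho_\lambda(1)$, as $h\to\infty$ | $\rho_\lambda(1)$ |
| Profit-maximizing | symmetric | $\rho_\lambda(h-1)$, for each $h\ge2$ | $\rho_\lambda(2)$ |
| Profit-maximizing | general | $\rho_\lambda(h-1)$, for each $h\ge2$ | $1+\lambda$ |

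The last column concerns polyhedral sets, with $h$ part of the input. Its lower bounds assume P $\ne$ NP and, in the first row, the Unique Games Conjecture. All ratios refer to outlays, not profits. The algorithms compute fees for given carriers and do not solve the allocation problem.

Section 2 defines the model and Section 3 gives the reformulation. Section 4 proves the ratios and the complexity results, and Section 5 concludes.

**Literature Overview.** Beck, Ljubić and Schmidt (2023) survey bilevel optimization under uncertainty. The closest model is that of Buchheim, Henke and Hommelsheim (2021) and Buchheim and Henke (2022), who classify the complexity of robust bilevel problems in which a single follower has an uncertain objective. Robust tolls are studied by Dokka et al. (2017) and Beck, Labbé and Schmidt (2024). In the latter, a Wardrop equilibrium describes the users, whereas we use one only to construct fees. We know of no earlier bounds for the quantities in the table.

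Payments that align an agent with the principal are a familiar source of robustness (Carroll, 2015). Worst-case couplings occur in correlation-robust pricing (Carroll, 2017; Babaioff et al., 2020), and Acciaio and Neumann (2023) identify a principal's optimal charges with dual transport solutions. In the pricing papers the marginals are part of the input. Here no probabilities are given, and the marginals arise as variables.

Our NP-hardness proof uses a consistency graph in the style of Feige et al. (1996). Our Unique Games reduction follows the pattern of Bansal and Khot (2009), in which a graph either nearly splits into many pieces or has an edge between any two large sets. Its analysis rests on Dinur, Mossel and Regev (2009). A proof of the Unique Games Conjecture (Khot, 2002) has been announced by OpenAI (2026), but we keep the conjecture as an explicit hypothesis.

## 2. Problem definition

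**Input Data:** Fix a commodity whose end nodes are non-hubs, together with the carriers allocated to them. Let $H$ be the set of hubs and $h=|H|$. The routing costs $c_{ij}\ge0$ satisfy $c_{ii}=0$ and the triangle inequality. They need not be symmetric.

The reservation price of the first leg through hub $i$ is $\alpha_i$, and that of the third leg through hub $j$ is $\beta_j$. The leader knows only that $(\alpha,\beta)\in\mathcal A\times\mathcal B$, where $\mathcal A,\mathcal B\subset\mathbb R^H_+$ are compact convex sets with nonempty interior. Let $\underline\alpha_i$ and $\underline\beta_j$ be the smallest possible values of $\alpha_i$ and $\beta_j$.

The instance is *$\lambda$-discounted* if
$$c_{ij}\le\lambda(\underline\alpha_i+\underline\alpha_j)\quad\text{and}\quad c_{ij}\le\lambda(\underline\beta_i+\underline\beta_j)\qquad(i,j\in H).\tag{1}$$
This holds whenever, for some metric on the nodes, carriers charge at least the distance and the backbone costs at most $\lambda$ times the distance. For $\lambda=\infty$ there is no condition. We then read $1/\lambda$ as $0$ and ignore bounds that contain a factor $\lambda$.

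**Decisions of the leader:** The leader posts fees $p,q\in\mathbb R^H$ without seeing the prices. A negative fee is always refused and stands for a withheld offer. The *outlay* on route $(i,j)$ is $p_i+c_{ij}+q_j$.

**Decisions of the Followers:** A reservation-price-oriented carrier accepts the hubs in $rI(\alpha,p)=\{i:p_i\ge\alpha_i\}$. A profit-maximizing carrier accepts only the subset $I(\alpha,p)\subseteq rI(\alpha,p)$ on which $p_i-\alpha_i$ is largest. As in MCFOD, the leader then uses the cheapest accepted route.

**Definition 2.1 (Guaranteed outlay).** With $\min\emptyset=\infty$, let
$$C(p,q)=\sup_{\alpha\in\mathcal A,\ \beta\in\mathcal B}\ \min\{p_i+c_{ij}+q_j:\ i\in I(\alpha,p),\ j\in I(\beta,q)\},$$
and let $C^*=\inf_{p,q}C(p,q)$. Define $rC(p,q)$ and $rC^*$ in the same way with $rI$ in place of $I$. The *informed outlay* is
$$W=\max_{\alpha\in\mathcal A,\ \beta\in\mathcal B}\ \min_{i,j}\,(\alpha_i+c_{ij}+\beta_j).$$

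Clearly $W\le rC^*\le C^*$.

**Remark 2.1.**

1. Suppose that the prices of different commodities vary independently, and that the leader must guarantee service for those it selects. Worst cases then add up. The robust MCFOD and $r$MCFOD are thus given by formulation (IP) of Fernández et al., with the coefficients $C^r_{kl}$ replaced by the corresponding values $C^*$ or $rC^*$.
2. If only one leg is outsourced, the three outlays coincide. For instance, if the destination $d$ is a hub, the fees $p_i=W-c_{id}$ guarantee $W$.

**Example 1.** Take three hubs at mutual cost $8$. For each carrier, every price is at least $4$ and the three surcharges above $4$ add up to at most $6$. This instance is $1$-discounted, and $W=12$.

Post the fee $7$ everywhere. Each reservation-price-oriented carrier refuses at most one hub, so some hub is accepted by both, and $rC^*\le14$. Profit-maximizing carriers may pick different hubs, at an outlay of $22$. The proof of Proposition 4.2, with all data scaled by $4$, shows that $C^*=20$.

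## 3. A Single-Level Reformulation

We first describe what any guarantee requires.

**Lemma 3.1.** If $C(p,q)=\tau<\infty$, there are nonempty sets $S_1,S_2\subseteq H$ such that:

- (a) $p_i+c_{ij}+q_j\le\tau$ for all $i\in S_1$, $j\in S_2$;
- (b) every $\alpha\in\mathcal A$ has $\alpha_i\le p_i$ for some $i\in S_1$, and likewise for $\mathcal B$, $q$ and $S_2$;
- (c) $p_i\ge\underline\alpha_i$ on $S_1$ and $q_j\ge\underline\beta_j$ on $S_2$.

**Proof:** Call $\alpha\in\mathcal A$ generic if the numbers $p_i-\alpha_i$ are distinct. Generic points are dense in $\mathcal A$, because $\mathcal A$ is convex with nonempty interior. Since $\tau<\infty$, the set $I(\alpha,p)$ is a single hub for each generic $\alpha$. Let $S_1$ collect these hubs, and define $S_2$ likewise. Then (a) and (c) are immediate. Property (b) is a closed condition that holds on a dense subset. ∎

For probability vectors $\mu,\nu$ on $H$, let $T^-(\mu,\nu)$ and $T^+(\mu,\nu)$ be the minimum and maximum of $\langle c,\pi\rangle$ over all probability vectors $\pi$ on $H\times H$ with marginals $\mu$ and $\nu$. Put
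$$\sigma(\mu,\nu)=\max_{\alpha\in\mathcal A}\langle\mu,\alpha\rangle+\max_{\beta\in\mathcal B}\langle\nu,\beta\rangle,\qquad f_{\mathcal A}(\phi)=\max_{\alpha\in\mathcal A}\min_i(\alpha_i+\phi_i),$$
and define $f_{\mathcal B}$ likewise. Finally, let
$$P=\{(\phi,\psi):\ \phi_i+\psi_j\ge c_{ij}\text{ for all }i,j\in H\}.$$

**Proposition 3.2.** We have
$$W=\min_{\mu,\nu}\,[\sigma(\mu,\nu)+T^-(\mu,\nu)],\tag{2}$$
$$C^*=\min_{\mu,\nu}\,[\sigma(\mu,\nu)+T^+(\mu,\nu)]=\min_{(\phi,\psi)\in P}[f_{\mathcal A}(\phi)+f_{\mathcal B}(\psi)].\tag{3}$$
For every $(\phi,\psi)\in P$, the fees
$$p_i=f_{\mathcal A}(\phi)-\phi_i,\qquad q_j=f_{\mathcal B}(\psi)-\psi_j\tag{4}$$
satisfy $C(p,q)\le f_{\mathcal A}(\phi)+f_{\mathcal B}(\psi)$. The last minimum in (3) is attained at a vertex of $P\cap\{\phi_1=0\}$.

**Proof:** Under (4), in every scenario each carrier has a hub whose fee covers its price. By the definition of $P$, every route has outlay at most $f_{\mathcal A}(\phi)+f_{\mathcal B}(\psi)$.

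Conversely, let $C(p,q)=\tau<\infty$ and apply Lemma 3.1. Set $\phi_i=-p_i$ on $S_1$ and $\psi_j=\tau-q_j$ on $S_2$, and make all other coordinates large. By (a), $(\phi,\psi)\in P$. By (b), $f_{\mathcal A}(\phi)\le0$ and $f_{\mathcal B}(\psi)\le\tau$. Hence $C^*=\inf_P(f_{\mathcal A}+f_{\mathcal B})$.

The minimax theorem gives
$$f_{\mathcal A}(\phi)+f_{\mathcal B}(\psi)=\min_{\mu,\nu}\,[\sigma(\mu,\nu)+\langle\mu,\phi\rangle+\langle\nu,\psi\rangle].\tag{5}$$
By linear programming duality, the minimum of $\langle\mu,\phi\rangle+\langle\nu,\psi\rangle$ over $P$ is $T^+(\mu,\nu)$. Adding a constant to $\phi$ and subtracting it from $\psi$ changes nothing, so this minimum is attained at a vertex of the pointed polyhedron $P\cap\{\phi_1=0\}$. Exchanging the two minimizations proves (3) and the last claim.

For (2), write the minimum over routes in $W$ as a minimum over probability vectors $\pi$, and apply the minimax theorem. ∎

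Thus the separate choices of two profit-maximizing carriers replace the cheapest coupling by the most expensive one. The guarantee of (4) does not depend on how ties are broken, so the pessimistic value also equals $C^*$. For fixed $h$ and polyhedral sets, enumerating the vertices gives optimal fees in polynomial time.

## 4. Solution Properties and Problem Complexity

We will use the inequality
$$\min\{\lambda x,\,ty\}\le(\rho_\lambda(t)-1)(x+y)\qquad(x,y\ge0,\ t>0).\tag{6}$$
It holds because the left side $m$ satisfies $x\ge m/\lambda$ and $y\ge m/t$.

### 4.1 The cost of uncertainty

Let $\pi$ be an optimal coupling in (2), with marginals $\mu$ and $\nu$. Put
$$\ell=\langle\mu,\underline\alpha\rangle+\langle\nu,\underline\beta\rangle,\qquad e=\sigma(\mu,\nu)-\ell .$$
Then $W=\langle c,\pi\rangle+\ell+e$. Also $e>0$, since the uncertainty sets have interior points.

**Proposition 4.1.** Every $\lambda$-discounted instance with $h\ge2$ satisfies
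$$\text{(i) } rC^*\le W+e,\qquad\text{(ii) } C^*\le W+(h-1)e,\qquad\text{(iii) } C^*\le W+\lambda\ell.$$
Consequently, $rC^*\le\rho_\lambda(1)\,W$ and $C^*\le\rho_\lambda(h-1)\,W$.

**Proof:** (i) Among the probability vectors on $\operatorname{supp}\mu\times\operatorname{supp}\nu$, let $y$ minimize
$$\sum_{i,j}(\underline\alpha_i+c_{ij}+\underline\beta_j)\,y_{ij}+\frac e2\sum_i\frac{y_{i\cdot}^2}{\mu_i}+\frac e2\sum_j\frac{y_{\cdot j}^2}{\nu_j},$$
where $y_{i\cdot}$ and $y_{\cdot j}$ are the marginals of $y$. This is the potential of Beckmann, McGuire and Winsten (1956) for a Wardrop equilibrium with congested hubs. On the two supports, post
$$p_i=\underline\alpha_i+e\,\frac{y_{i\cdot}}{\mu_i},\qquad q_j=\underline\beta_j+e\,\frac{y_{\cdot j}}{\nu_j},$$
and withhold all other offers.

The derivative of the potential with respect to $y_{ij}$ is the outlay $p_i+c_{ij}+q_j$. So all routes with $y_{ij}>0$ have the same outlay $\tau$, and no route in $\operatorname{supp}\mu\times\operatorname{supp}\nu$ has a smaller one. Averaging over $\pi$ gives
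$$\tau\le\langle c,\pi\rangle+\ell+2e=W+e.$$

Fix a scenario, and let $X\subseteq\operatorname{supp}\mu$ and $Y\subseteq\operatorname{supp}\nu$ be the refused hubs. If every route with $y_{ij}>0$ had $i\in X$ or $j\in Y$, then
$$e\ \ge\ \langle\mu,\alpha-\underline\alpha\rangle+\langle\nu,\beta-\underline\beta\rangle\ >\ e\Big(\sum_{i\in X}y_{i\cdot}+\sum_{j\in Y}y_{\cdot j}\Big)\ \ge\ e,$$
a contradiction. Hence some route of outlay $\tau$ is always accepted.

(ii) Let $\hat\alpha_i$ and $\hat\beta_j$ be the largest possible prices. Offering only route $(i,j)$ at these prices guarantees $\hat\alpha_i+c_{ij}+\hat\beta_j$. For each $i$ we have $\mu_i(\hat\alpha_i-\underline\alpha_i)\le\max_{\mathcal A}\langle\mu,\alpha-\underline\alpha\rangle$, and similarly for each $j$. So the $\pi$-average of these guarantees is at most $\langle c,\pi\rangle+\ell+he$.

(iii) Let $\phi_i=\lambda\underline\alpha_i$ and $\psi_j=\min_{z\in H}(\lambda\underline\alpha_z+c_{zj})$. By the triangle inequality and (1), $(\phi,\psi)\in P$. Moreover, $\langle\nu,\psi\rangle\le\sum_{i,j}\pi_{ij}(\lambda\underline\alpha_i+c_{ij})$. By (5), the fees (4) guarantee at most $W+2\lambda\langle\mu,\underline\alpha\rangle$.

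In the same way, the choice $\psi_j=\lambda\underline\beta_j$, $\phi_i=\min_z(c_{iz}+\lambda\underline\beta_z)$ guarantees at most $W+2\lambda\langle\nu,\underline\beta\rangle$. The smaller of the two bounds is at most $W+\lambda\ell$.

The consequences follow from (6), since $rC^*\le C^*$ and $\ell+e\le W$. ∎

Both ratios are best possible, even when all hubs are at the same distance from each other.

**Proposition 4.2.** For every $\lambda$ and $h\ge2$, some symmetric $\lambda$-discounted instance has $C^*=\rho_\lambda(h-1)W$. The supremum of $C^*/rC^*$ over all $\lambda$-discounted instances is $1+\lambda$.

**Proof:** Let $c_{ij}=2$ for $i\ne j$, and let
$$\mathcal A=\mathcal B=\Big\{\lambda^{-1}\mathbf 1+\xi:\ \xi\ge0,\ \sum_i\xi_i\le\frac h{h-1}\Big\}.$$
Given $\mu$ and $\nu$, put $x=\max_i\mu_i+\max_j\nu_j\in[2/h,2]$. Then $\sigma(\mu,\nu)=2/\lambda+xh/(h-1)$. So the uniform coupling on the diagonal is optimal in (2), and $W=2/\lambda+2/(h-1)$.

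By the max-flow min-cut theorem, the largest mass that a coupling can place off the diagonal is the least weight of a set of rows and columns covering all off-diagonal entries. Such a cover contains all rows, or all columns, or all rows and columns except those of a single index. Hence $T^+(\mu,\nu)\ge2\min\{1,2-x\}$.

The function $xh/(h-1)+2\min\{1,2-x\}$ is concave and equals $2h/(h-1)$ at both ends of $[2/h,2]$. By (3),
$$C^*\ge\frac2\lambda+\frac{2h}{h-1}=W+2=\rho_\lambda(h-1)\,W.$$

On this instance, Proposition 4.1(i) gives $rC^*\le2/\lambda+4/(h-1)$. Thus $C^*/rC^*\to1+\lambda$ as $h\to\infty$. No instance exceeds this value, by (iii). ∎

For reservation-price-oriented carriers we use a construction that will also give hardness. Partition $H$ into *clouds* of equal size, and let $\bar\xi_u$ be the mean of a vector $\xi$ on cloud $u$. Let $\operatorname{exc}(\xi)$ be the average of $[\bar\xi_u-1]^+$ over the clouds. For $\theta>0$, put
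$$\mathcal A_\theta=\{\lambda^{-1}\mathbf 1+\xi:\ \xi\in[0,4]^H,\ \operatorname{exc}(\xi)\le\theta\}.$$
This is a full-dimensional polytope, described with one auxiliary variable per cloud. If $c\le2$, the instance with $\mathcal A=\mathcal B=\mathcal A_\theta$ is $\lambda$-discounted.

**Lemma 4.3.** Let $\mathcal A=\mathcal B=\mathcal A_\theta$. Suppose that $H$ is partitioned into a set $G_0$ and *groups* $G_1,\dots,G_Q$ such that:

- $c_{ij}=2$ for hubs in different groups;
- each group contains at most a fraction $1/Q$ of each cloud;
- $8|G_0|/h+2/\sqrt Q<\theta$.

Then $rC^*\ge2/\lambda+4$.

**Proof:** Fix the fees, and subtract $1/\lambda$ from all fees and prices. We construct a scenario $(\xi,\xi')$ in which every accepted route has outlay at least $4$.

For each group $g$, independently, draw a uniform point of $[0,4]$ and let $t_g$ be the nearest point of $[1,3]$. Fix a small $\kappa\in(0,1]$. Set $\xi_i=\xi'_i=4$ on $G_0$. For $i\in G_g$, set
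$$\xi_i=(p_i+\kappa)\,\mathbf 1[0\le p_i\le t_g],\qquad\xi'_i=(q_i+\kappa)\,\mathbf 1[0\le q_i\le4-t_g].$$

Consider an accepted route $(i,j)$. Both its fees are nonnegative. If one end lies in $G_0$, the fee at that end is at least $4$. Otherwise $i\in G_g$ and $j\in G_{g'}$, with $p_i>t_g$ and $q_j>4-t_{g'}$. If $g=g'$, the two fees add up to more than $4$. If $g\ne g'$, the outlay exceeds $1+2+1$.

It remains to find an outcome that belongs to the uncertainty sets. Outside $G_0$ we have $\mathbb E\xi_i\le1+\kappa$. This is clear unless $1<p_i\le3$, and in that case $p_i\Pr(t_g\ge p_i)=p_i(1-p_i/4)\le1$.

Let $Z$ be the contribution of the groups to the mean of $\xi$ on a given cloud. It is a sum of $Q$ independent variables with values in $[0,4/Q]$. Hence $\mathbb EZ\le1+\kappa$ and $\operatorname{Var}Z\le4/Q$, so
$$\mathbb E[Z-1]^+\le\kappa+\tfrac12\,\mathbb E|Z-\mathbb EZ|\le\kappa+1/\sqrt Q.$$
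It follows that $\mathbb E\operatorname{exc}(\xi)\le4|G_0|/h+\kappa+1/\sqrt Q<\theta/2$ for small $\kappa$. The same holds for $\xi'$, since $4-t_g$ has the law of $t_g$. So some outcome has $\operatorname{exc}(\xi)+\operatorname{exc}(\xi')<\theta$. ∎

**Proposition 4.4.** The supremum of $rC^*/W$ over $\lambda$-discounted instances is $\rho_\lambda(1)$, also for symmetric backbones.

**Proof:** Take a single cloud, $c_{ij}=2$ for $i\ne j$, and $\theta=3/\sqrt h$. Lemma 4.3 with $h$ singleton groups gives $rC^*\ge2/\lambda+4$. The uniform coupling on the diagonal gives $W\le2/\lambda+2+2\theta$. As $h\to\infty$, the ratio of these bounds tends to $\rho_\lambda(1)$, which matches Proposition 4.1. ∎

### 4.2 Problem complexity

From now on, $\lambda$ is a fixed positive rational or $\infty$, and instances are $\lambda$-discounted. The sets $\mathcal A$ and $\mathcal B$ are given by rational linear inequalities, possibly with auxiliary variables.

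A *$\rho$-approximation* for $C^*$ returns, in polynomial time, fees and a number $\tau$ with $C(p,q)\le\tau\le\rho C^*$. The definition for $rC^*$ is analogous. The leader needs $\tau$ to decide on service and allocation, and our hardness results concern the computation of this number.

**Proposition 4.5.** There is a $\rho_\lambda(1)$-approximation for $rC^*$. There is a $\rho_\lambda(h-1)$-approximation for $C^*$, and this factor is at most $\min\{h,1+\lambda\}$. For symmetric backbones there is also a $\rho_\lambda(2)$-approximation for $C^*$.

**Proof:** After dualizing $\sigma$, problem (2) is a linear program. The fees in Proposition 4.1 and their bounds require only linear and convex quadratic programming. Returning the applicable fees with the smallest bound proves the first two claims, since $W\le rC^*\le C^*$.

Now let $c$ be symmetric. For each hub $z$, the pair $\phi_i=c_{iz}$, $\psi_j=c_{zj}$ belongs to $P$. Return the fees (4) for the hub $z$ that minimizes $\tau=f_{\mathcal A}(\phi)+f_{\mathcal B}(\psi)$.

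Let $\mu,\nu$ be optimal in (3), write $C^*=\sigma+T^+$, and put $E(\mu,\nu)=\sum_{i,j}\mu_i\nu_jc_{ij}\le T^+$. Averaging the bound from (5) over $z$ drawn from $(\mu+\nu)/2$ gives
$$\tau\le\sigma+E(\mu,\nu)+\tfrac12\big(E(\mu,\mu)+E(\nu,\nu)\big).$$
The last term is at most $\lambda\sigma$ by (1). It is also at most $2E(\mu,\nu)$, by symmetry and the triangle inequality. By (6),
$$\tau\le C^*+\min\{\lambda\sigma,2T^+\}\le\rho_\lambda(2)\,C^*.\qquad∎$$

**Proposition 4.6.** It is NP-hard to approximate $C^*$ within any constant smaller than $1+\lambda$. For symmetric backbones, it is NP-hard within any constant smaller than $\rho_\lambda(2)$.

**Proof:** By the PCP theorem (Arora et al., 1998), there is $\varepsilon_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which at most a fraction $1-\varepsilon_0$ of the clauses can be satisfied. Fix a rational $\varepsilon\in(0,1)$ and an integer $t$ with $(1-\varepsilon_0/2)^t\le\varepsilon/2$.

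*Construction.* Consider all pairs formed by an ordered $t$-tuple of clauses and an assignment to its variables that satisfies these clauses. Let $H=H_1\cup H_2$ consist of two copies of this set. Hubs $i\in H_1$ and $j\in H_2$ are *compatible* if their assignments agree on all common variables. We use one of two backbones.

- General case ($c_0=0$): the arc from $i\in H_1$ to a compatible $j\in H_2$ costs $0$, and every other non-loop arc costs $2$.
- Symmetric case ($c_0=1$): compatible pairs cost $1$, other pairs on opposite sides cost $3$, and distinct hubs on the same side cost $2$.

Both satisfy the triangle inequality. In both, an arc from $H_1$ to $H_2$ costs $c_0$ if its ends are compatible and $c_0+2$ otherwise.

Let $M=3+1/\lambda$. The set $\mathcal A$ consists of the vectors $\lambda^{-1}\mathbf 1+\xi$ that satisfy two conditions. First, $\xi_i\in[M,M+1]$ on $H_2$. Second, there are nonnegative weights on the tuples, with average at most $\varepsilon$, such that each $\xi_i$ with $i\in H_1$ lies between $0$ and the weight of its tuple. Define $\mathcal B$ by exchanging the two sides. Both sets are full-dimensional polytopes, and (1) holds.

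*Satisfiable formulas.* A satisfying assignment selects one hub per tuple on each side. Offer $1/\lambda+\varepsilon$ to the first carrier on the selected hubs of $H_1$, and to the second on those of $H_2$. Withhold all other offers. Some tuple has weight at most $\varepsilon$, so each carrier accepts an offer. Hence $C^*\le2/\lambda+c_0+2\varepsilon$.

*The converse.* Suppose that $C(p,q)<2/\lambda+c_0+2$, and apply Lemma 3.1. By (a) and (c), we have $S_1\subseteq H_1$ and $S_2\subseteq H_2$, all pairs in $S_1\times S_2$ are compatible, and all fees on these sets are below $1/\lambda+2$.

The hubs of $S_1$ involve more than a fraction $\varepsilon/2$ of the tuples. Otherwise we could give these tuples weight $2$ and set $\xi=2$ on $S_1$, contradicting (b). By the choice of $t$, these tuples contain more than a fraction $1-\varepsilon_0/2$ of the clauses. The same holds for $S_2$, so more than a fraction $1-\varepsilon_0$ of the clauses occur on both sides.

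By compatibility, a variable that occurs on both sides has the same value in all its occurrences. These values satisfy every clause that occurs on both sides. So formulas of the second kind have $C^*\ge2/\lambda+c_0+2$.

As $\varepsilon\to0$, the ratio between the two cases tends to $1+\lambda$ for $c_0=0$ and to $\rho_\lambda(2)$ for $c_0=1$. ∎

It remains to treat $rC^*$. A *unique game* is a graph with a permutation $\omega$ of $\{1,\dots,L\}$ on each edge $uv$. A labeling $\Lambda$ satisfies this edge if $\Lambda(v)=\omega(\Lambda(u))$. The *value* is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture says that, for all small $\zeta,\gamma>0$ and a suitable $L$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\gamma$.

We need two consequences of known results. In the first, the degree does not depend on $\zeta$.

**Lemma 4.7.** Assume the conjecture. For every $\gamma$ there is $D$ such that, for every $\zeta$ and a suitable $L$, the above problem is NP-hard on $D$-regular bipartite multigraphs.

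**Proof:** Start with the gap $(1-\zeta',1/2)$. Expander replacement (Dinur, 2007, Lemma 4.1) adds only equality constraints and makes the graph $d$-regular. It multiplies the least fraction of violated edges by a factor between a positive constant and $1$. This constant and $d$ are absolute.

Next take the bipartite double cover, and join the two copies of each vertex by $d$ equality edges. If a labeling violates fractions $x$ and $y$ of the two kinds of edges, its restriction to one side violates at most a fraction $x+y$ of the previous game. So the least violated fraction is multiplied by a factor in $[1/2,1]$.

Finally, apply $n$-fold parallel repetition. By Rao (2011), a projection game of value at most $1-\varepsilon$ then has value at most $(1-\varepsilon/2)^{\Omega(\varepsilon n)}$, independently of its alphabet. Thus $n$ and $D=(2d)^n$ depend only on $\gamma$. Take $\zeta'=\zeta/n$. ∎

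**Lemma 4.8** (Dinur, Mossel and Regev, 2009). For all $m\ge3$ and $\delta>0$, there are $s$ and $\eta>0$ with the following property, for every $L$. Let $F,F'\subseteq\mathbb Z_m^L$ have density at least $\delta/2$, and suppose that no $x\in F$ and $y\in F'$ satisfy $y-x\in\{-1,0,1\}^L$. Then some coordinate has degree-$s$ influence at least $\eta$ on the indicators of both $F$ and $F'$.

This is the lower bound in their Theorem 3.1, applied to the symmetric Markov operator on $\mathbb Z_m$ that adds a uniform element of $\{-1,0,1\}$. Its nontrivial eigenvalues lie in $[-1/3,1)$. The degree-$s$ influences of an indicator sum to at most $s$, so at most $s/\eta$ of them reach $\eta$.

**Proposition 4.9.** Under the Unique Games Conjecture, it is NP-hard to approximate $rC^*$ within any constant smaller than $\rho_\lambda(1)$, even for symmetric backbones.

**Proof:** Fix an integer $N\ge2$, and let $\delta=1/N$ and $\theta=\delta/8$. Choose, in this order:

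- an integer $Q$ with $2/\sqrt Q<\theta/2$;
- a multiple $m$ of $Q$ with $2NQ/m\le\theta/32$;
- $s$ and $\eta$ from Lemma 4.8, and $\gamma<(\eta/s)^2/2$;
- $D$ from Lemma 4.7, and $\zeta$ with $\zeta(D+1)^{2N+1}\le\theta/32$.

*Construction.* Take a game from Lemma 4.7. Each vertex $u$ becomes a cloud of hubs $(u,x)$ with $x\in\mathbb Z_m^L$. Define a graph $\Gamma$ on the hubs: for each game edge $uv$ with permutation $\omega$, join $(u,x)$ to $(v,y)$ if $y_{\omega(a)}-x_a\in\{-1,0,1\}$ for all labels $a$. Let
$$c_{ij}=\min\{2,\ \delta\cdot\operatorname{dist}_\Gamma(i,j)\},\qquad\mathcal A=\mathcal B=\mathcal A_\theta.$$

*Value at least $1-\zeta$.* Fix an optimal labeling $\Lambda$. Call a game vertex *dirty* if it is within distance $2N$ of an end of a violated edge. The fraction of dirty vertices is at most $\zeta D(D+1)^{2N}\le\theta/32$.

Give hub $(u,x)$ the color $x_{\Lambda(u)}$. Cut the cycle $\mathbb Z_m$ into $Q$ equal arcs and delete the last $2N$ colors of each. Let $G_g$ contain the hubs of non-dirty vertices whose color lies in the $g$-th shortened arc. Let $G_0$ contain all other hubs. Then $|G_0|/h\le\theta/16$, and each group holds at most a fraction $1/Q$ of each cloud.

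A path in $\Gamma$ that starts in a group and has fewer than $2N$ edges uses only satisfied game edges. The color changes by at most one at each step, so the path cannot reach another group. Different groups are therefore at cost $2$, and Lemma 4.3 gives $rC^*\ge2/\lambda+4$.

*Value at most $\gamma$.* Offer $1/\lambda+1+2\delta$ on every hub to both carriers, and fix any scenario. For each carrier, at most a fraction $\theta/\delta=1/8$ of the clouds have $\bar\xi_u>1+\delta$. In every other cloud, Markov's inequality shows that the carrier accepts a fraction at least $\delta/(1+2\delta)\ge\delta/2$ of the hubs.

For a left vertex $u$, let $F_u\subseteq\mathbb Z_m^L$ be the part of its cloud accepted by the first carrier. For a right vertex $v$, let $F_v$ be the part accepted by the second. By regularity, both sets have density at least $\delta/2$ for at least half of the game edges $uv$.

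Suppose that no accepted route is an edge of $\Gamma$. For each of these game edges, Lemma 4.8 gives a label $a$ such that $a$ has influence at least $\eta$ on $F_u$ and $\omega(a)$ has influence at least $\eta$ on $F_v$. Label each vertex with a uniformly random coordinate of influence at least $\eta$, or arbitrarily if there is none. The expected fraction of satisfied edges is at least $(\eta/s)^2/2>\gamma$, a contradiction.

So some accepted route has routing cost $\delta$, and $rC^*\le2/\lambda+2+5\delta$. As $N\to\infty$, the ratio between the two cases tends to $\rho_\lambda(1)$. ∎

## 5. Conclusions

The equivalence of MCFOD and $r$MCFOD survives convex price uncertainty when one leg is outsourced, and fails when both are. With reservation-price-oriented carriers, uncertainty at most doubles the worst-case outlay of a commodity, whatever the size of the network. With profit-maximizing carriers it can multiply this outlay by the number of hubs. A discounted backbone limits that factor to $1+\lambda$, because it is then cheap to connect hubs that the carriers chose separately.

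Three extensions remain open:

- **Shared uncertainty.** If the same price shock affects many commodities, the worst case no longer decomposes as in Remark 2.1.
- **Budgeted sets.** The instances of Propositions 4.2 and 4.4 use a single budget per carrier, while the hardness proofs use richer polytopes. Better approximations may exist for a single budget.
- **Fees without a certified bound.** Proposition 4.9 concerns the value $rC^*$. It does not exclude finding near-optimal fees without knowing the outlay that they guarantee.
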